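\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Short Proof of a PTAS for the Dynamic and Discrete Network Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic and discrete network flow problem, indivisible groups travel to facilities, and the weighted sum of their arrival times is to be minimized. Manna, Roy and Suppakitpaisarn gave a PTAS for paths with a constant number of nodes, one facility and uniform edge capacities, by way of minsum bin packing with ready times. We give a short, self-contained proof based on rounding a linear program. It yields a PTAS for the bin packing problem with arbitrary weights and any number of ready times. Consequently, the flow problem has a PTAS on trees of any size with one facility and uniform edge capacities. We also give a short proof of their APX-hardness result for bipartite graphs of bounded degree with many facilities.
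\end{abstract}

\section{Introduction}

Dynamic flows, introduced by Ford and Fulkerson \cite{FF}, are a standard model for evacuation planning \cite{HK}. Under the minsum objective, one minimizes the total time that evacuees need to reach a facility. When the flow can be divided freely, this objective can be handled in polynomial time on paths \cite{BBHKK}.

Manna, Roy and Suppakitpaisarn \cite{MRS} studied the version in which evacuees form weighted groups that cannot be divided, called MS-DWSF. They showed that it is APX-hard. Their main result is a polynomial time approximation scheme (PTAS) for a path with a constant number of nodes, one facility and uniform capacities. They reduce this case to minsum bin packing with \emph{ready times}, where each item has a first bin that it may use. Their analysis is carried out for unit weights, and it treats both the number of ready times and the largest ready time as constants.

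Without ready times, minsum bin packing has a PTAS due to Epstein and Levin \cite{EL}, and a simpler one for unit weights due to Epstein, Johnson and Levin \cite{EJL}. Sagnol \cite{Sagnol} analyzes simple algorithms with constant ratios. The scheme of \cite{MRS} adapts the earlier schemes. It rounds the item sizes separately for each ready time, runs a layered dynamic program over slightly overfull packings, and repairs the result in two stages. The longest part of its analysis accounts for items that the rounding pushes from one ready time past another.

\subsection{Our Contributions}

In Section \ref{sec:hard}, we reprove APX-hardness by a short reduction from vertex cover. In Section \ref{sec:ptas}, we prove the main result (Theorem \ref{thm:main}): minsum bin packing with ready times has a deterministic PTAS, and so does MS-DWSF on trees with one facility and uniform capacities. The weights, the distances and the number of nodes are unrestricted. This contains the PTAS of \cite{MRS}.

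The simplification comes from solving first and grouping afterwards. We solve a linear program on the original items and use it to assign each item to a block of consecutive bins. Each block of more than one bin is then postponed slightly, so that all of its items are ready when it starts. What remains is ordinary bin packing inside one block, with no weights and no ready times. We need no rounded instance, no case analysis over ready times and no dynamic program.

The individual tools are known. The reduction to bin packing is from \cite{MRS}, and pattern variables go back to Gilmore and Gomory \cite{GG}. Lemma \ref{lem:assign} is the rounding of Shmoys and Tardos \cite{ST}, written as a flow. Lemma \ref{lem:block} combines linear grouping \cite{FL} with the rounding of a basic solution \cite{KK}. The closest statement we know is the fractional grouping lemma of Fairstein, Kulik and Shachnai \cite[Lemma 2.6]{FKS}, who also apply a pattern relaxation to blocks of bins. Stretching time to create spare room is standard in minsum scheduling \cite{Afrati}, and spare bins are also used in \cite{MRS}. Guessing a few heavy items goes back to Sahni \cite{Sahni}.

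The proof of the PTAS uses only two outside facts \cite{Schrijver}. First, a feasible and bounded linear program in nonnegative variables with $k$ further constraints has an optimal solution with at most $k$ nonzero variables, and one can be found in polynomial time. Second, a feasible minimum cost flow problem with integer supplies and capacities and nonnegative costs has an integral optimal solution, and one can be found in polynomial time.

\subsection{Problem Definitions}

An instance of MS-DWSF consists of a graph, a set of facility nodes and a set of groups. Each edge $e$ has a capacity $C(e)$ and a distance $d(e)$. Each group $G$ has a starting node, a size $S(G)$ and a weight $w(G)$. These numbers are positive integers, written in binary.

Time is discrete and starts at $0$. A group at a node at time $t$ may wait, or it may enter an incident edge $e$ and reach the other end at time $t+d(e)$. The groups that enter $e$ from the same end at the same time must have total size at most $C(e)$. Let $\alpha(G)$ be the first time at which $G$ is at a facility. The goal is a schedule that minimizes $\sum_G w(G)\alpha(G)$. We assume that the instance is feasible, and we discard groups that start at a facility.

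\section{APX-hardness}\label{sec:hard}

Minimum vertex cover is APX-hard on graphs of maximum degree three \cite{AK}. Let $H$ be such a graph, without isolated vertices. As in \cite{MRS}, we let a group that fills an edge compete with groups of size one.
\begin{enumerate}
\item For each vertex $v$ of $H$, create a path $a_v,b_v,f_v$. Put a facility at $f_v$ and a group of size $3$ at $a_v$.
\item For each edge $e=\{u,v\}$ of $H$, create a node $c_e$ adjacent to $b_u$ and $b_v$. Put a group of size $1$ at $c_e$.
\item Set all capacities to $3$, and all distances and weights to $1$.
\end{enumerate}
Let $N=|V(H)|+|E(H)|$ be the number of groups.

\begin{lemma}\label{lem:hard}
A vertex cover of size $k$ gives a schedule of cost $2N+k$. A schedule of cost $2N+k$ gives, in polynomial time, a vertex cover of size at most $k$.
\end{lemma}
\begin{proof}
Given a cover $U$, send the group at each $c_e$ without waiting to $f_v$ for some $v\in e\cap U$. Send the group at each $a_v$ to $f_v$, after waiting one step if $v\in U$. This is feasible and costs $2N+|U|$.

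Conversely, no group arrives before time $2$, so at most $k$ groups are \emph{late}, meaning that they arrive after time $2$. Take every vertex whose group is late, and one endpoint of every edge whose group is late. If the group of an edge $e$ is not late, it enters $\{b_v,f_v\}$ at time $1$ for some $v\in e$. The group of $v$ cannot do so too, so it is late. Thus every edge is covered.
\end{proof}

\begin{corollary}
MS-DWSF is APX-hard on bipartite graphs of maximum degree five, even with unit distances, unit weights and uniform capacities. The number of facilities is part of the input.
\end{corollary}
\begin{proof}
The nodes $b_v$ form one side of a bipartition, and all degrees are at most five. Let $\kappa$ be the minimum size of a cover. Then $N\le 3|E(H)|\le 9\kappa$, so the optimal cost is $2N+\kappa\le 19\kappa$. By Lemma \ref{lem:hard}, a $(1+\delta)$-approximate schedule gives a cover of size at most $(1+19\delta)\kappa$.
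\end{proof}

\section{PTAS}\label{sec:ptas}

We first state the packing problem and reduce the flow problem to it.

\paragraph{Minsum bin packing with ready times.}
There are $n$ items. Item $i$ has a rational size $s_i\in(0,1]$, an integer weight $w_i\ge1$ and an integer ready time $\tau_i\ge0$. The bins are numbered $0,1,2,\dots$. A \emph{packing} puts each item $i$ in a bin $t_i\ge\tau_i$ so that every bin receives total size at most $1$. Its cost is $\sum_i w_it_i$, and $\OPT$ is the minimum cost.

\begin{lemma}\label{lem:tree}
MS-DWSF on a tree with one facility $f$ and uniform capacity $C$ decomposes into independent instances of the packing problem, one for each component of the tree minus $f$, with the same costs.
\end{lemma}
\begin{proof}
A group may stop once it reaches $f$, so the components do not interact. Fix a component. Turn each of its groups $G$ into an item of size $S(G)/C$ and weight $w(G)$, whose ready time is the distance from its starting node to $f$.

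In any schedule, no group arrives before its ready time. Groups with the same arrival time entered the edge joining the component to $f$ together, so their total size is at most $C$. Hence the arrival times form a packing.

Conversely, given a packing, let group $i$ wait until time $t_i-\tau_i$ and then travel to $f$ without stopping. Groups that enter an edge together arrive at $f$ together. They therefore belong to one bin and have total size at most $C$.
\end{proof}

\subsection{The Linear Program and the Blocks}

Fix an integer $q\ge2$. Number the items so that $s_1\ge\dots\ge s_n$, and write $[i]=\{1,\dots,i\}$. An item is \emph{large} if its size exceeds $1/q$, and \emph{small} otherwise. A \emph{pattern} is a set of large items of total size at most $1$. It has fewer than $q$ items, so there are at most $(n+1)^q$ patterns.

\paragraph{The linear program.}
An optimal packing has $t_i<\tau_i+n$ for every $i$. Otherwise, one of the bins $\tau_i,\dots,\tau_i+n-1$ would be empty, and moving $i$ there would lower the cost. We therefore use a variable $x_{it}\ge0$ for each item $i$ and each bin $t$ with $\tau_i\le t<\tau_i+n$. For each of these at most $n^2$ bins $t$ and each pattern $P$, we use a variable $y_{Pt}\ge0$. All other $x_{it}$ and $y_{Pt}$ are zero. We minimize $\cost(x)=\sum_{i,t}w_i\,t\,x_{it}$ subject to
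\begin{align}
\textstyle\sum_t x_{it}&=1 &&\text{for every item } i, \label{lp:item}\\
\textstyle\sum_i s_ix_{it}&\le1 &&\text{for every bin } t, \label{lp:size}\\
\textstyle\sum_P y_{Pt}&\le1 &&\text{for every bin } t, \label{lp:pat}\\
\textstyle\sum_{P\ni i}y_{Pt}&=x_{it} &&\text{for every bin $t$ and large item } i. \label{lp:link}
\end{align}
For fixed $q$, this program has polynomial size. An optimal packing gives a $0/1$ solution of cost $\OPT$.

Until Theorem \ref{thm:main}, let $(x,y)$ be any feasible solution. Call item $i$ \emph{split} if $x_{it}<1$ for all $t$.

\paragraph{The blocks.}
Let $L=q^3$. Partition the bins into the \emph{early blocks} $\{0\},\{1\},\dots,\{qL-1\}$ and the \emph{late blocks}
\[
J_j=\{jL,\dots,(j+1)L-1\},\qquad j\ge q.
\]
For a block $J$, let $z_{iJ}=\sum_{t\in J}x_{it}$. Only the at most $n^2$ blocks with some $z_{iJ}>0$ take part in the computation.

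\begin{lemma}\label{lem:assign}
In polynomial time, we can assign each item $i$ to a block $J(i)$ with $z_{iJ(i)}>0$, and set aside at most one split item from each block, so that
\begin{equation}\label{eq:cost}
\sum_i w_i\min J(i)\le\cost(x),
\end{equation}
and the set $S_J$ of items that are assigned to $J$ and not set aside satisfies
\begin{equation}\label{eq:prefix}
|S_J\cap[i]|\le\sum_{h\le i}z_{hJ}\qquad\text{for all $J$ and $i$.}
\end{equation}
\end{lemma}
\begin{proof}
Assign each item that is not split to the block containing its bin. In \eqref{eq:cost} and \eqref{eq:prefix}, it contributes no more to the left side than to the right. It remains to obtain these inequalities for the split items alone.

Let $Z_J(i)$ be the sum of $z_{hJ}$ over the split items $h\le i$. For each block $J$, create a directed path
\[
(J,1)\to(J,2)\to\dots\to(J,n)\to\text{sink},
\]
in which the arc leaving $(J,i)$ has capacity $\lceil Z_J(i)\rceil$ and cost $0$. Make each split item $i$ a source of one unit. Whenever $z_{iJ}>0$, join it to $(J,i)$ by an arc of capacity $1$ and cost $w_i\min J$.

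Sending $z_{iJ}$ along these arcs gives a feasible flow, whose cost is at most the contribution of the split items to $\cost(x)$. An integral minimum cost flow therefore gives an assignment satisfying \eqref{eq:cost}. It assigns at most $\lceil Z_J(i)\rceil$ split items of $[i]$ to $J$. In each block that receives a split item, set aside the one of lowest index. Each nonzero count drops by one, and so is at most $\lceil Z_J(i)\rceil-1\le Z_J(i)$.
\end{proof}

\begin{lemma}\label{lem:block}
If $J$ is early, then $S_J$ fits in one bin. If $J$ is late, then $S_J$ can be divided in polynomial time among $L+2q^2$ bins of size $1$.
\end{lemma}
\begin{proof}
Put $s_{n+1}=0$. Multiply \eqref{eq:prefix} by $s_i-s_{i+1}\ge0$ and sum over $i$. Together with \eqref{lp:size}, this gives
\begin{equation}\label{eq:volume}
\sum_{i\in S_J}s_i\le\sum_i s_iz_{iJ}\le|J|,
\end{equation}
which settles the early case.

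Let $J$ be late, and let $i_1<\dots<i_m$ be the large items of $S_J$. The numbers $u_P=\sum_{t\in J}y_{Pt}$ have sum at most $L$ by \eqref{lp:pat}. Every item of $[i_a]$ is large, so \eqref{lp:link} and \eqref{eq:prefix} give
\begin{equation}\label{eq:cover}
\sum_P|P\cap[i_a]|\,u_P\ge a\qquad(1\le a\le m).
\end{equation}
In particular, $m\le qL=q^4$. Keep only the inequalities \eqref{eq:cover} in which $a$ is a multiple of $q^2$. There are at most $q^2$ of them. Minimizing $\sum_Pu_P$ subject to these inequalities and $u\ge0$, we find a solution $u'$ with sum at most $L$ and at most $q^2$ nonzero entries. Open $\lceil u'_P\rceil$ bins for each pattern $P$, which is at most $L+q^2$ bins in all. In each bin opened for $P$, reserve a \emph{slot} of size $s_h$ for every $h\in P$. For each retained $a$, at least $a$ slots have size at least $s_{i_a}$.

Sort all slots by non-increasing size. For $q^2<b\le m$, put item $i_b$ in slot number $b-q^2$. There is a retained $a$ with $b-q^2<a\le b$, so this slot exists and has size at least $s_{i_a}\ge s_{i_b}$. Put each of the first $q^2$ large items (all of them if $m<q^2$) in a new bin. Add empty bins to make exactly $L+2q^2$.

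Now forget the slots, and put the small items one by one wherever they fit. If one fits nowhere, then the total size already packed exceeds
\[
(L+2q^2)(1-1/q)=L+q^2-2q\ge L,
\]
contradicting \eqref{eq:volume}.
\end{proof}

\subsection{The Algorithm}

We now place the blocks in time. Early blocks stay where they are, and late blocks are stretched.

\begin{lemma}\label{lem:round}
In polynomial time, we can find a packing of cost at most
\[
(1+6/q)\,\cost(x)+3q^{11}w^*,
\]
where $w^*$ is the largest weight of a split item, or $0$ if there is none.
\end{lemma}
\begin{proof}
Apply Lemmas \ref{lem:assign} and \ref{lem:block}. Let $M=L+3q^2=(1+3/q)L$, and let $R_j=\{jM,\dots,(j+1)M-1\}$ for $j\ge q$. These ranges are disjoint from one another and from the early blocks. Pack the items as follows.
\begin{enumerate}
\item For an early block $\{t\}$, put $S_{\{t\}}$ in bin $t$.
\item For a late block $J_j$, put $S_{J_j}$ in the first $L+2q^2$ bins of $R_j$. Put its set-aside item, if any, in the next bin. The last bin of $R_j$ stays empty, since $q^2>1$.
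\item Put the set-aside item of an early block $\{t\}$, if any, in the last bin of $R_{q+t}$.
\end{enumerate}

No bin is overfull. Since $z_{iJ(i)}>0$, we have $\tau_i\le\max J(i)$. Ready times are thus respected in steps 1 and 3. They are respected in step 2 because $j\ge q$ gives $jM=jL+3jq^2>(j+1)L$.

An item of $J_j$ goes to a bin numbered less than
\[
(j+1)M\le(1+1/q)(1+3/q)\,jL\le(1+6/q)\min J_j .
\]
By \eqref{eq:cost}, steps 1 and 2 therefore cost at most $(1+6/q)\cost(x)$. Step 3 packs at most $qL=q^4$ items, all of them split, in bins numbered less than $(q+q^4)M\le3q^7$. It costs at most $3q^{11}w^*$.
\end{proof}

It remains to ensure that no heavy item is split.

\begin{theorem}\label{thm:main}
Minsum bin packing with ready times has a deterministic PTAS, for arbitrary weights and ready times. The same holds for MS-DWSF on trees with one facility and uniform edge capacities. For $0<\epsilon\le1$, a solution of cost at most $(1+\epsilon)$ times the optimum is found in time $|I|^{O(1/\epsilon^{12})}$, where $|I|$ is the length of the input.
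\end{theorem}
\begin{proof}
By Lemma \ref{lem:tree}, it suffices to treat the packing problem. Let $q=\lceil7/\epsilon\rceil$ and $K=3q^{12}$. Fix an optimal packing, and list the items by non-increasing weight. Let $A$ be the shortest initial segment of the list containing $K$ items that this packing puts outside bin $0$. If there is no such segment, let $A$ be the whole list.

The set $A$ and the bins of its items are determined by $|A|$ and at most $K$ pairs $(i,t_i)$ with $\tau_i\le t_i<\tau_i+n$, because its other items are in bin $0$. This leaves at most $n(n^2+1)^K$ possibilities, and we try them all. For each one, add the equations $x_{it_i}=1$ for $i\in A$ to the linear program. If it is feasible, solve it and apply Lemma \ref{lem:round}. Return the cheapest packing found. The running time is as stated.

For the correct choice, the optimal packing satisfies the added equations, so $\cost(x)\le\OPT$. No item of $A$ is split. If some item is split, then $A$ is not the whole list, so it contains $K$ items of weight at least $w^*$ that the optimal packing puts outside bin $0$. Hence $Kw^*\le\OPT$, which also holds if no item is split. The packing returned costs at most
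\[
(1+6/q)\,\OPT+\frac{3q^{11}}{K}\,\OPT=(1+7/q)\,\OPT\le(1+\epsilon)\,\OPT. \qedhere
\]
\end{proof}

\section{Concluding Remarks}

Rounding a linear program block by block gives a short proof of the PTAS of \cite{MRS}, and extends it to arbitrary weights and to trees with one facility and uniform capacities. Some restriction on the graph is needed even with one facility. Merging all the nodes $f_v$ in Section \ref{sec:hard} leaves Lemma \ref{lem:hard} unchanged, so that case is APX-hard on general graphs.

We have not tried to optimize the running time. Our proof does not cover trees with arbitrary capacities or with several facilities, where the reduction of Lemma \ref{lem:tree} no longer applies. These are natural cases to study next.

\begin{thebibliography}{99}

\bibitem{FF} L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. \emph{Operations Research}, 6:419--433, 1958.

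\bibitem{HK} Y. Higashikawa and N. Katoh. A survey on facility location problems in dynamic flow networks. \emph{The Review of Socionetwork Strategies}, 13:163--208, 2019.

\bibitem{BBHKK} R. Benkoczi, B. Bhattacharya, Y. Higashikawa, T. Kameda, and N. Katoh. Minsum $k$-sink problem on path networks. arXiv:1810.10631, 2018.

\bibitem{MRS} B. Manna, B. Roy, and V. Suppakitpaisarn. On approximating the dynamic and discrete network flow problem. arXiv:2404.16329, 2024.

\bibitem{EL} L. Epstein and A. Levin. Minimum weighted sum bin packing. In \emph{Proc. WAOA 2007}, pages 218--231. Springer, 2008.

\bibitem{EJL} L. Epstein, D. S. Johnson, and A. Levin. Min-sum bin packing. \emph{Journal of Combinatorial Optimization}, 36:508--531, 2018.

\bibitem{Sagnol} G. Sagnol. Improved analysis of two algorithms for min-weighted sum bin packing. arXiv:2304.02498, 2023.

\bibitem{GG} P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. \emph{Operations Research}, 9:849--859, 1961.

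\bibitem{ST} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica}, 1:349--355, 1981.

\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}, pages 312--320, 1982.

\bibitem{FKS} Y. Fairstein, A. Kulik, and H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. arXiv:2007.10470, 2020.

\bibitem{Afrati} F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. In \emph{Proc. FOCS}, pages 32--43, 1999.

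\bibitem{Sahni} S. Sahni. Approximate algorithms for the 0/1 knapsack problem. \emph{Journal of the ACM}, 22:115--124, 1975.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{AK} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237:123--134, 2000.

\end{thebibliography}
\end{document}
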